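# AnInfoNCE: How Hard Should Hard Negatives Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact minimizers of the anisotropic contrastive loss AnInfoNCE recover the latents for every batch size and every admissible distribution of hard negatives. Identifiability therefore does not say which negatives to use. We compare them by their *identifiability margin*, the least excess loss of an encoder that fails to recover the latents. For $d\ge4$ latents, positives of large concentration $\lambda$, learned weights of order $\lambda$, and $M$ negatives of concentration $\mu$, we prove that the margin has order $\mu^{-1/2}\min\{1,M(\mu/\lambda)^{(d-1)/2}\}$. The best hardness is $\mu\asymp\max\{1,\lambda M^{-2/(d-1)}\}$, and it raises the margin of uniform negatives to its $(d-1)$-th root. We also classify the cheapest failures. With hard negatives and distinct concentration parameters, every encoder whose excess loss is within a constant factor of the margin nearly recovers each latent or its absolute value. Up to symmetry, this gives the population loss $2^d-1$ spurious basins, which no increase in encoder capacity removes.

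## 1 INTRODUCTION

Contrastive Learning (CL) trains an encoder to pick out an anchor's positive partner from among negative samples. Under a latent variable model, the minimizers of the InfoNCE loss (van den Oord et al., 2018) invert the data generating process (Zimmermann et al., 2021). Rusak et al. (2025) extended this guarantee to latents that vary by different amounts, using a loss with learned weights called AnInfoNCE. They also modeled *hard negatives*, which concentrate around the anchor according to a matrix $\Lambda^-$.

Their guarantee is the same for every admissible $\Lambda^-$ and every batch size. Their experiments are not: concentrated positives require large batches, and hard negatives improve recovery. We ask which $\Lambda^-$ enforces identifiability most strongly, and what the cheapest wrong encoder looks like.

Both answers come from *folds*, which replace a latent $z_i$ by $|z_i|$. A fold makes that latent unpredictable, yet it preserves every distance on either side of the crease $z_i=0$. Easy negatives rarely expose it because they rarely compete with the positive. Very hard negatives rarely expose it because they rarely cross the crease. Our main task is to show that no other failure is cheaper. Our **contributions**:

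- We determine the margin up to constants, jointly in both concentrations and the number of negatives (§3.2).
- We derive the optimal hardness and show that no shape of $\Lambda^-$ does better (§3.3).
- We prove a zero–one law for the recovery of individual latents, and deduce that the loss has exponentially many spurious basins (§3.4).

## 2 BACKGROUND

**Exact and approximate identifiability.** Zimmermann et al. (2021), Rusak et al. (2025) and Zaliaduonis et al. (2026) characterize exact minimizers. Nielsen et al. (2025) show that softmax models can be close in KL divergence while having dissimilar representations. Positive results allow nearly isometric mixing functions or decoders (Buchholz and Schölkopf, 2024; Nelson et al., 2026), or bound downstream risk by contrastive excess risk (Li et al., 2026). We know of no earlier matching bounds on the loss accuracy needed for identification as concentration and batch size vary, even for isotropic InfoNCE with uniform negatives.

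**The choice of negatives.** Robinson et al. (2021) and Wu et al. (2021) propose samplers of adjustable hardness. Wang et al. (2022) stress the overlap between augmented samples, which Rusak et al. (2025, Appx. D) use to interpret their batch size experiments. For noise-contrastive estimation, Liu et al. (2022) relate easy noise to flat losses, and Chehab et al. (2022) optimize the noise for parametric asymptotic variance. Our criterion is global and ranges over all encoders.

**Geometric rigidity.** Nearly isometric maps that preserve orientation are close to isometries, both in Euclidean space (Friesecke et al., 2002) and on manifolds (Kupferman et al., 2019; Conti et al., 2024). An encoder need not preserve orientation. Scott (2026) needs no orientation assumption, but treats Euclidean pair energies with a constant that depends on the interaction kernel.

Our proof borrows three further ideas. In lattice models, changes of orientation cost surface energy (Alicandro et al., 2018; Kitavtsev et al., 2019). Finite surface energy leads to piecewise rigidity (Chambolle et al., 2007). Volume-preserving 1-Lipschitz maps are isometries (see Burago and Ivanov, 2010). Here we must handle two interaction ranges, measurable maps, and an unknown curved target.

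## 3 THE IDENTIFIABILITY MARGIN

### 3.1 Setup and Intuition

We use the hard negative model of Rusak et al. (2025). Let $d\ge4$, $n=d-1$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. The anchor $z$ has the uniform law $\sigma$ on $\mathcal Z=\mathbb S^{n}$. Given $z$, a positive $y_0$ and negatives $y_1,\dots,y_M$ are drawn independently from $p^+$ and $p^-$ respectively, where

$$p^\pm(y|z)\propto e^{-\|y-z\|^2_{\Lambda^\pm}},\qquad 0\preceq\Lambda^-\prec\Lambda^+\ \text{diagonal}.$$

An encoder $f$ sees these points through an invertible generator $g$, so the loss depends on $f$ only through $h=f\circ g$:

$$\mathcal L(h,\hat\Lambda)=\mathbb E\left[-\ln\frac{e^{-\|h(y_0)-h(z)\|^2_{\hat\Lambda}}}{\sum_{j=0}^M e^{-\|h(y_j)-h(z)\|^2_{\hat\Lambda}}}\right].$$

It is minimized by $(\mathrm{id},\Lambda)$, where $\Lambda=\Lambda^+-\Lambda^-$. The *excess loss* is $\mathcal E(h,\hat\Lambda)=\mathcal L(h,\hat\Lambda)-\mathcal L(\mathrm{id},\Lambda)$.

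Fix any $K\ge2$, and write $B\sim_K t$ if the spectrum of $B$ lies in $[t/K,Kt]$.

**Assumption 1 (Concentration scales).** For some $1\le\mu\le\lambda$, the **data** satisfy:

1. $\Lambda\sim_K\lambda$.
2. $\mathrm{Id}+\Lambda^-\sim_K\mu$. Uniform negatives correspond to $\mu=1$.

The **model** satisfies:

3. $h:\mathcal Z\to\mathcal Z$ is measurable.
4. $\hat\Lambda$ is diagonal and $\hat\Lambda\sim_K\lambda$.

Item 4 confines the learned weights to a window of arbitrary fixed ratio. We call pairs satisfying items 3 and 4 *admissible*. For $0<\delta\le1/d$, the **identifiability margin** is

$$\Delta_\delta=\inf\Big\{\mathcal E(h,\hat\Lambda):\ (h,\hat\Lambda)\text{ admissible},\ \min_{Q\in O(d)}\mathbb E|h(z)-Qz|^2\ge\delta\Big\}.$$

It is the accuracy to which the loss must be minimized before recovery is guaranteed.

For $I\subseteq\{1,\dots,d\}$, the **fold** $h_I$ replaces $z_i$ by $|z_i|$ for each $i\in I$. For such $i$ we have $\mathbb E[z_i\mid h_I(z)]=0$. No readout, linear or not, attains a positive $R^2$ score on $z_i$, and $\mathbb E|h_I(z)-Qz|^2\ge\mathbb Ez_i^2=1/d$ for all $Q\in O(d)$.

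To guess the cost of a fold, note that a negative competes with the positive when its embedding lands within about $\lambda^{-1/2}$ of the anchor's. Some negative does so with probability of order $\omega$, defined below. The fold matters only for anchors within about $\mu^{-1/2}$ of the crease. This suggests the cost $\rho$:

$$\omega=\min\{1,M(\mu/\lambda)^{n/2}\},\qquad \rho=\omega/\sqrt\mu .$$

### 3.2 The Margin of Anisotropic CL

**Theorem 3.1 (Identifiability margin).** *There are $c,\lambda_0>0$ depending only on $d,K,\delta$, and $C$ depending only on $d,K$, such that under Assumption 1*

$$c\,\rho\le\Delta_\delta\le C\rho\qquad\text{for all }\lambda\ge\lambda_0,\ \ 1\le\mu\le\lambda,\ \ M\ge1.$$

The upper bound is achieved by a fold with $\hat\Lambda=\Lambda$. The theorem therefore also holds for continuous encoders and, when $\Lambda$ is scalar, for ordinary InfoNCE.

*Proof sketch (full proof in Appx. A–D).* We view $h$ as a map between two ellipsoids. The quantity $\mathcal E/\omega$ controls its distortion at scale $\lambda^{-1/2}$ and its failure of injectivity at scale $\mu^{-1/2}$. On a cell of the larger scale where both are small, the map is nearly rigid and has an orientation. Cells of opposite orientation cannot be adjacent, so the interface between them has area $O(\mathcal E/\rho)$. If this area tends to zero, the map converges to an isometry of ellipsoids, which is linear. ∎

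### 3.3 The Optimal Hardness

Let $N=\lambda^{n/2}$. Up to constants, this is the number of positive neighborhoods needed to cover $\mathcal Z$. If $M\ge N$, uniform negatives already give a margin of order one. Otherwise hardness helps.

**Corollary 3.2 (Optimal hard negatives).** *Let $\Lambda^+\sim_{K/2}\lambda$, $\lambda\ge\lambda_0$ and $M\le N$.*

1. *Uniform negatives give $\Delta_\delta\asymp M/N$.*
2. *The choice $\Lambda^-=\frac12M^{-2/(d-1)}\Lambda^+$ gives $\Delta_\delta\asymp(M/N)^{1/(d-1)}$.*
3. *For every diagonal $0\preceq\Lambda^-\prec\Lambda^+$, however ill-conditioned, some $i$ has $\mathcal E(h_{\{i\}},\Lambda)\le C(M/N)^{1/(d-1)}$.*

In particular, one well-chosen hard negative gives the same margin as about $\lambda^{(d-2)/2}$ uniform ones. The best negatives become easier as the batch grows. No hardness gives a margin of order one unless $M$ is of order $N$.

### 3.4 Extending Identifiability Above the Margin

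Above the margin, identifiability fails. Anisotropy makes it fail in only finitely many ways.

**Theorem 3.3 (Zero–one law).** *Under Assumption 1, suppose $|\Lambda_{ii}-\Lambda_{jj}|\ge\lambda/K$ for all $i\ne j$. For all $L,\delta>0$ there is $\mu_0=\mu_0(d,K,L,\delta)$ with the following property. If $\mu\ge\mu_0$ and $\mathcal E(h,\hat\Lambda)\le L\rho$, then there are a set $I$ and a signed permutation matrix $P$ with*

$$\mathbb E|h(z)-Ph_I(z)|^2\le\delta,\qquad\|\hat\Lambda-P\Lambda P^\top\|\le\delta\lambda .$$

*Conversely, every pair $(Ph_I,P\Lambda P^\top)$ has excess loss at most $C\rho$.*

Each $Ph_I$ has nonsingular covariance, so linear $R^2$ scores are $L^2$-continuous there. Every latent therefore has a score near $0$ or near $1$. As $\mu\to\infty$, recovering a latent halfway costs unboundedly more than folding it.

**Corollary 3.4 (Spurious basins).** *In Theorem 3.3, let $\delta$ be small depending on $d$, let $L\ge C$, and let $\mu\ge\mu_0$. Consider a path of admissible pairs with excess loss at most $L\rho$, whose encoder $h_t$ is continuous in $L^2$. If $\mathbb E|h_t-h_I|^2\le\delta$ at one time, then this holds at all times.*

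No continuous descent path from any of the $2^d-1$ pairs $(h_I,\Lambda)$ with $I\ne\emptyset$ can therefore recover the latents. This holds however the encoder is parametrized.

## 4 ANALYSIS

**Too easy is worse than too hard.** Let $M\le N$ and $\mu_*=\lambda M^{-2/n}$. Theorem 3.1 gives two regimes.

| Hardness | Order of the margin | Limiting factor |
|---|---|---|
| $\mu\le\mu_*$ | $(M/N)\,\mu^{(d-2)/2}$ | Few negatives compete |
| $\mu\ge\mu_*$ | $\mu^{-1/2}$ | Few negatives cross the crease |

Undershooting $\mu_*$ by a factor $t$ divides the margin by $t^{(d-2)/2}$. Overshooting divides it by only $t^{1/2}$. In the second regime, additional negatives do not change its order.

**The zero–one law needs anisotropy.** If $\Lambda^\pm$ are scalar, a fold across any hyperplane with unit normal $a$ costs the same as a coordinate fold. It gives latent $i$ the score $1-a_i^2$, which can be anything in $[0,1]$. Distinct concentrations pin the creases to the coordinate hyperplanes.

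**Limitations.** The constants $c,\lambda_0,\mu_0$ come from compactness. They are not explicit, and we do not track their dependence on $d$. The lower bound uses the window for $\hat\Lambda$, which Rusak et al. do not impose, and we make no claim for weights that degenerate relative to $\lambda$. As in their model, the output dimension is $d$ and negatives are hard in the true latent space. Negatives mined with the current encoder are not covered. Corollary 3.4 does not say how often training enters a spurious basin.

## 5 CONCLUSION

Negative distributions that identify the same latents can penalize failure very differently. We determined the least penalty up to constants and found the hardness that maximizes it. With hard negatives and distinct concentrations, the cheapest failures keep the magnitude of a latent and discard its sign. This can be tested: in that regime, a latent with zero linear score should have a linearly decodable absolute value.

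## A The Cost of a Fold

In Appx. A and B, constants depend only on $d$ and $K$. For an anchor $z$, let $p,q$ be the positive and negative conditionals, and let $Z_\pm$ be their normalizers with respect to $\sigma$. Put

$$w(y)=e^{-\|y-z\|^2_\Lambda},\qquad\hat w(y)=e^{-\|h(y)-h(z)\|^2_{\hat\Lambda}},\qquad Z=Z_+/Z_- ,$$

so that $dp=Z^{-1}w\,dq$. Let $e(z)$ be the excess loss given the anchor, so that $\mathcal E=\int e\,d\sigma$. We use throughout that $\int e^{-t|y-z|^2}d\sigma(y)\asymp(1+t)^{-n/2}$ for $t\ge0$.

**Lemma A.1.** *Let $\lambda\ge1$, $\Lambda^+\sim_{2K}\lambda$, $0\preceq\Lambda^-\prec\Lambda^+$ and $\bar\mu=1+\max_i\Lambda^-_{ii}$. Then*

$$\mathcal E(h_I,\Lambda)\le C\min\{1,M(\bar\mu/\lambda)^{n/2}\}\sum_{i\in I}(1+\Lambda^-_{ii})^{-1/2}.$$

*Proof.* Folding does not increase any coordinate difference, so $t=\hat w-w\in[0,1]$. If $t(y)>0$, then $y_iz_i<0$ for some $i\in I$, and

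$$\|y-z\|^2_{\Lambda^-}\ge\tfrac12\Lambda^-_{ii}z_i^2+\tfrac12\|h_I(y)-h_I(z)\|^2_{\Lambda^-}.$$

Put $\gamma(z)=\sum_{i\in I}e^{-\Lambda^-_{ii}z_i^2/2}$. The image of $\sigma$ under $h_I$ is at most $2^d\sigma$. Hence

$$\int\sqrt t\,dq\le\frac{\gamma}{Z_-}\int e^{-\frac12\|h_I(y)-h_I(z)\|^2_{\Lambda^+}}d\sigma(y)\le CZ\gamma .$$

Similarly, $\int\sqrt w\,dq\le CZ$.

Write $w_j=w(y_j)$ and $t_j=t(y_j)$. Since $\hat w(y_0)\ge w_0$, the difference of the two losses on a sample is at most each of

$$\frac{\sum_{j\ge0}t_j}{\sum_{j\ge0}w_j}\qquad\text{and}\qquad\ln\Big(1+\sum_{j\ge1}\frac{t_j}{w_0}\Big)\le\sum_{j\ge1}\sqrt{t_j/w_0}.$$

The sample has density $w_0/Z$ with respect to $q^{\otimes(M+1)}$. By symmetrization, the first expression has mean $Z^{-1}\int t\,dq\le C\gamma$. The last has mean $MZ^{-1}\int\sqrt t\,dq\int\sqrt w\,dq\le CMZ\gamma$.

Finally, $Z\le C(\bar\mu/\lambda)^{n/2}$. Each $z_i$ has a bounded density, so $\int\gamma\,d\sigma\le C\sum_{i\in I}(1+\Lambda_{ii}^-)^{-1/2}$. ∎

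## B From Excess Loss to Geometry

Let $\kappa(y,y')$ be the KL divergence $\mathrm{KL}(\beta\|\hat\beta)$ of the Bernoulli laws $\beta,\hat\beta$ with odds $w(y)/w(y')$ and $\hat w(y)/\hat w(y')$.

**Lemma B.1 (Reduction to two candidates).** *For every measurable $B$ with $q(B)>0$,*

$$e(z)\ge\tfrac12\min\{M,1/q(B)\}\int_B\int_B\kappa(y,y')\,p(dy)\,q(dy').$$

*Proof.* As in Rusak et al. (2025, Appx. B), shuffle the candidates and let $J$ be the position of the positive. Its posterior is $\eta_j\propto w(y_j)$, the model predicts $\hat\eta_j\propto\hat w(y_j)$, and $e(z)=\mathbb E\,\mathrm{KL}(\eta\|\hat\eta)$.

Generate a hint $H$ as follows. If $y_J$ and at least one other candidate lie in $B$, choose one of those others, $J'$, uniformly and set $H=\{J,J'\}$. Otherwise set $H=\{J\}$.

A two-element hint has the same probability whichever of its elements is $J$. Conditioning on $H$ therefore restricts both $\eta$ and $\hat\eta$ to $H$. The chain rule for KL gives $e(z)\ge\mathbb E[\kappa(y_J,y_{J'});\,|H|=2]$.

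On this event, $(y_J,y_{J'})$ has the law $p|_B\otimes q|_B$ multiplied by $(1-(1-q(B))^M)/q(B)$. This factor is at least $\frac12\min\{M,1/q(B)\}$. ∎

Now set $\ell=\lambda^{-1/2}$, $r=\mu^{-1/2}$, $A=\Lambda/\lambda$ and $\hat A=\hat\Lambda/\lambda$. The encoder induces a map between ellipsoids,

$$u=\hat A^{1/2}\circ h\circ A^{-1/2}:\ X=A^{1/2}\mathcal Z\ \to\ \hat X=\hat A^{1/2}\mathcal Z .$$

We transport $p,q,e,\kappa$ to $X$. There we use surface measure, which is comparable to the image of $\sigma$, and balls $B(x,t)$ for the ambient distance. Define $\psi(t)=\min\{t^2,|t|\}$ and

$$G(x,y)=\frac{|u(x)-u(y)|^2-|x-y|^2}{\ell^2},$$

$$S(x)=\{y:2\ell<|x-y|\le r,\ |u(x)-u(y)|\le\ell\}.$$

The **defect** measures distortion at scale $\ell$ and collisions at scale $r$:

$$\mathsf D(x)=\ell^{-n}\int_{B(x,2\ell)}\psi(G(x,y))\,dy+\min\{1,\ell^{-n}|S(x)|\}.$$

Decreasing $r$ does not increase $\mathsf D$.

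**Lemma B.2.** *Under Assumption 1, $\int_X\mathsf D\le C\mathcal E/\omega$.*

*Proof.* For the anchor $x$, the density of $p$ is at least $c\ell^{-n}$ on $B(x,4\ell)$, and the density of $q$ is comparable to $r^{-n}$ on $B(x,4r)$. For $B\subseteq B(x,4r)$ with $|B|\le C\ell^n$, Lemma B.1 thus gives

$$e(x)\ge c\,\omega\,\ell^{-2n}\int_{B\cap B(x,4\ell)}\int_B\kappa(y,y')\,dy'\,dy.\tag{1}$$

**Step 1: Collisions.** Take $B=B(x,\ell)\cup S'$, where $S'\subseteq S(x)$ has measure $\min\{\ell^n,|S(x)|\}$. For $y\in B(x,\ell)$ and $y'\in S'$, the true log-odds are at least $3$ and the predicted log-odds are at most $1$. So $\kappa(y,y')\ge c$, and (1) bounds the second term of $\mathsf D(x)$ by $Ce(x)/\omega$.

**Step 2: Differences of distortions.** Take $B=B(x,4\ell)$. The true log-odds lie in $[-16,16]$. As a function of the predicted log-odds, $\kappa$ is convex, has its minimum $0$ at the true value, and has second derivative at least $c$ on $[-17,17]$. Hence $\kappa(y,y')\ge c\,\psi(G(x,y)-G(x,y'))$, and

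$$\int_X\iint_{B(x,4\ell)^2}\psi\big(G(x,y)-G(x,y')\big)\,dy\,dy'\,dx\le C\ell^{2n}\mathcal E/\omega.\tag{2}$$

**Step 3: Removing the differences.** Take $m=2d+2$ points $x_i\in X$ and write $G_{ij}=G(x_i,x_j)$. The vectors $(x_i,u(x_i))\in\mathbb R^{2d}$ are affinely dependent. So some unit vector $a$ satisfies $\sum a_i=0$, $\sum a_ix_i=0$ and $\sum a_iu(x_i)=0$.

Expanding squares gives $\sum_{i\ne j}a_ia_jG_{ij}=0$, while $\sum_{i\ne j}a_ia_j=-1$. Therefore

$$G_{12}=\sum_{i\ne j}a_ia_j(G_{ij}-G_{12}).$$

Any two edges of a complete graph are adjacent or have a common adjacent edge. Since $G$ is symmetric and $\psi(Ct)\le C^2\psi(t)$ for $C\ge1$, we obtain

$$\psi(G_{12})\le C\sum_{i,j,k\text{ distinct}}\psi(G_{ij}-G_{ik}).$$

Integrate over $x_1\in X$ and $x_2,\dots,x_m\in B(x_1,2\ell)$. The left side gives at least $c\ell^{n(m-2)}\int_X\int_{B(x,2\ell)}\psi(G)$. All the points are within $4\ell$ of each other, so by (2) the right side gives at most $C\ell^{n(m-1)}\mathcal E/\omega$. ∎

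## C Rigidity of Encoders with Small Defect

We use three published tools.

**(R1) Geometric rigidity** (Friesecke et al., 2002; for general exponents, Conti et al., 2014). Let $B\subset\mathbb R^n$ be a ball, $1<\alpha<\infty$ and $v\in W^{1,\alpha}(B;\mathbb R^n)$. Then some $R\in SO(n)$ satisfies $\|\nabla v-R\|_{L^\alpha(B)}\le C_{n,\alpha}\|\mathrm{dist}(\nabla v,SO(n))\|_{L^\alpha(B)}$.

**(R2) BV calculus** (Ambrosio et al., 2000, Ch. 3). We use BV compactness, the chain rule, and the following facts.

- If $s\in BV(B;\{\pm1\})$ on a ball, its less frequent value occupies volume at most $C|Ds|(B)^{n/(n-1)}$. The measure $|Ds|$ is carried by a set of finite $\mathcal H^{n-1}$ measure.
- The Cantor part of a BV derivative vanishes on sets of finite $\mathcal H^{n-1}$ measure.
- Let $Y\in BV$ have no Cantor part. On almost every line in a given direction $\xi$, it is absolutely continuous between points of its jump set $J_Y$, with derivative $\nabla Y\,\xi$.

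**(R3) Beez–Killing theorem** (Kobayashi and Nomizu, 1969, Ch. VII). Two smooth isometric immersions of a connected $n$-manifold into $\mathbb R^{n+1}$ differ by an isometry of $\mathbb R^{n+1}$ if the second fundamental form of one has rank at least $3$ everywhere.

**Proposition C.1.** *Consider a sequence $(h_k,A_k,\hat A_k,\ell_k,r_k)$ with positive definite limits $A_k\to A$ and $\hat A_k\to\hat A$. Suppose $\ell_k\le r_k\to0$ and*

$$\int_{X_k}\mathsf D_k\le\beta_kr_k,\qquad\beta_k\to\beta<\infty .$$

*Then a subsequence of $h_k$ converges in $L^2$ to a map $h$ that is continuous away from one point. For almost every $z$ there is $Q_z\in O(d)$ with*

$$h(z)=Q_zz,\qquad Q_zAQ_z^\top=\hat A .$$

*If $\beta=0$, a single $Q$ works for all $z$.*

*Proof.* We drop the index on $\ell$ and $r$ and put $\varepsilon=\ell/r$. Along a subsequence, either $\varepsilon\to0$ or $\varepsilon\ge c>0$. In the second case, replace $r$ by $\ell$ and $\beta_k$ by $\beta_k/c$. So we may assume $\varepsilon\to0$ or $\varepsilon=1$.

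Let $\tau:\mathbb R^n\to\mathcal Z$ be the inverse stereographic projection. Put $\mathsf g=\nabla\tau^\top A\nabla\tau$ and $U_k=\hat A_k^{1/2}h_k\circ\tau$. By boundedness and a diagonal argument, it suffices to work on an arbitrary open cube $\Omega\subset\mathbb R^n$. Constants may now depend on $\Omega,A,\hat A$. For $\theta\in\bar\Omega$, the local defect is

$$m_k(\theta)=r^{-n}\int_{B(A_k^{1/2}\tau(\theta),\,r)}\mathsf D_k,\qquad\text{and by Fubini}\quad\int_\Omega m_k\le C\beta_kr.\tag{3}$$

**Step 1: Cells barely stretch.** Let $W=B_{1/3}\subset\mathbb R^n$. For $\xi\in W$, define the cell at $\theta$ and the rescaled map by

$$\chi(\xi)=A_k^{1/2}\tau\big(\theta+r\,\mathsf g(\theta)^{-1/2}\xi\big),\qquad V=(u_k\circ\chi-b)/r .$$

Here $b$ is a point of $\hat X_k$ nearest to the mean of $u_k\circ\chi$ on $W$. Uniformly in $\theta$, the map $\chi/r$ is $(1+o(1))$-bi-Lipschitz. Writing $G$ for $G(\chi(\xi),\chi(\xi'))$, we have

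$$\big||V(\xi)-V(\xi')|-|\xi-\xi'|\big|\le o(1)|\xi-\xi'|+\varepsilon|G|^{1/2}.\tag{4}$$

Let $\Theta(t)=t^{1/4}+t^{1/2}$, so that $|G|^{1/2}\le\Theta(\psi(G))$. Hölder's inequality and a change of variables give

$$\varepsilon^{-n}\int_{|\chi(\xi')-\chi(\xi)|\le2\ell}|G|^{1/2}d\xi'\le C\,\Theta(\mathsf D_k(\chi(\xi))),\qquad\int_W\mathsf D_k\circ\chi\le Cm_k(\theta).\tag{5}$$

Divide the segment $[\xi,\xi']$ into $k'=\lceil1/\varepsilon\rceil$ equal pieces and apply (4) to each. The map from $(\xi,\xi')$ to the endpoints of a given piece has Jacobian $(k')^{-n}$. Since $k'\varepsilon\le2$, summing and using (5) yields

$$\iint_{W^2}\big(|V(\xi)-V(\xi')|-|\xi-\xi'|\big)_+\le o(1)+C\,\Theta(m_k(\theta)).\tag{6}$$

By the choice of $b$, it follows that $\|V\|_{L^1(W)}\le C(1+m_k(\theta)^{1/2})$.

**Step 2: Cells with small defect are rigid.** Suppose $m_k(\theta_k)\to0$ along a subsequence, and let $V_k,b_k$ belong to these cells. We claim that, along a further subsequence, $b_k\to b\in\hat X$ and $V_k$ converges in $L^1(B_{1/9})$ to an affine isometry into the tangent space $T=T_b\hat X$.

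Partition $W$ into finitely many sets of diameter at most $t$. By (6), $V_k$ is within $Ct+o(1)$ in $L^1$ of its piecewise averages, which are bounded. So $(V_k)$ is precompact in $L^1$. Pass to a limit $V$ in $L^1$ and almost everywhere. By (6), $V$ has a 1-Lipschitz representative.

A chord $y-y'$ of $\hat X_k$ is orthogonal to $\hat A_k^{-1}(y+y')$. Let $\pi$ be the orthogonal projection onto $T$. For points $y,y'\in\hat X_k$ within $O(r)$ of $b_k$, this gives

$$|\pi(y-y')|=(1+o(1))|y-y'|.\tag{7}$$

Taking $y'=b_k$ shows that $V$ has values in $T$. If $\varepsilon=1$, then (4) and (5) cover all pairs in $W$, so $V$ preserves distances and the claim follows.

Suppose $\varepsilon\to0$. We first show that

$$|V^{-1}(O)|\le|O|\quad\text{for every open ball }O\subset T.\tag{8}$$

By (5), choose $\eta_k\to0$ with $|\{\mathsf D_k\circ\chi>\eta_k\}|\to0$. Let

$$E_k=\{\xi\in W:\ |V_k(\xi)|\le\|V\|_\infty+1,\ \ \pi V_k(\xi)\in O,\ \ \mathsf D_k(\chi(\xi))\le\eta_k\}.$$

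Then $\liminf|E_k|\ge|V^{-1}(O)|$.

Let $\zeta$ be the uniform probability density on the ball of radius $1/3$ in $T$, and write $(\zeta*\zeta)(v)=\mathsf k(|v|)$. The function $\mathsf k$ is Lipschitz and vanishes beyond $2/3$. Put $f_k(v)=\varepsilon^{-n}\int_{E_k}\zeta((v-\pi V_k(\xi))/\varepsilon)\,d\xi$. Then $\int f_k=|E_k|$ and

$$\int f_k^2=\int_{E_k}\int_{E_k}\varepsilon^{-n}\,\mathsf k\big(|\pi V_k(\xi)-\pi V_k(\xi')|/\varepsilon\big)\,d\xi'\,d\xi .$$

Fix $\xi\in E_k$. By (7), every contributing $\xi'$ has $|V_k(\xi)-V_k(\xi')|\le\varepsilon$. These points are of two kinds.

- If $|\chi(\xi')-\chi(\xi)|>2\ell$, then $\chi(\xi')\in S(\chi(\xi))$. Such points contribute at most $C\eta_k$ to the inner integral.
- Otherwise, by (4) and (7), the argument of $\mathsf k$ differs from $|\xi-\xi'|/\varepsilon$ by at most $o(1)+|G|^{1/2}$. By (5) and $\int\mathsf k(|v|)\,dv=1$, such points contribute at most $1+o(1)$.

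Thus $\int f_k^2\le(1+o(1))|E_k|$. Since $f_k$ is supported within $\varepsilon$ of $O$, Cauchy–Schwarz gives $|E_k|\le(1+o(1))|O|$. This proves (8).

Now suppose $\xi,\xi'\in B_{1/9}$ and $|V(\xi)-V(\xi')|<t<|\xi-\xi'|$. Then $B(\xi,t)\subset W$. The preimage of $B(V(\xi),t)$ contains $B(\xi,t)$ and a disjoint neighborhood of $\xi'$, contradicting (8). So $V$ preserves distances on $B_{1/9}$, and the claim follows.

**Step 3: The orientation has bounded variation.** Choose $a>0$ with $\mathsf g(\theta)^{1/2}B_{2a}\subset B_{1/9}$ for all $\theta\in\bar\Omega$. Let $\varphi_t$ be a standard mollifier of radius $t$, and put $v_k=U_k*\varphi_{ar}$. The $L^1$ bound of Step 1 gives

$$|\nabla v_k|\le C(1+m_k^{1/2})\quad\text{on }\Omega .$$

It also bounds the average of $|U_k-v_k|$ on $B(\theta,ar)$ by $Cr(1+m_k(\theta)^{1/2})$, so $\|U_k-v_k\|_{L^1(\Omega)}\to0$. By (3), after passing to a subsequence, $v_k\rightharpoonup U$ in $W^{1,2}$ and $U_k\to U$ in $L^2$, where $U:\Omega\to\hat X$ is Lipschitz.

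Consider the compact set of isometric jets

$$\mathcal J=\{(\theta,b,F):\ \theta\in\bar\Omega,\ b\in\hat X,\ F^\top F=\mathsf g(\theta),\ \mathrm{range}\,F=T_b\hat X\}.$$

The sign of $\det(F,\hat A^{-1}b)$ splits it into disjoint compact sets $\mathcal J^\pm$. Write $j_k(\theta)=(\theta,v_k(\theta),\nabla v_k(\theta))$. Arguing by contradiction, Step 2 gives the following statement.

> For every $\eta>0$ there is $\gamma>0$ such that, for all large $k$, if $m_k(\theta)\le\gamma$ then all jets $j_k(\theta')$ with $|\theta'-\theta|\le ar$ lie within $\eta$ of one point of $\mathcal J$.

Apply it with $\eta=\frac13\mathrm{dist}(\mathcal J^+,\mathcal J^-)$. The set $\{m_k\le\gamma\}$ splits into two sets $P_k^\pm$ at distance at least $ar$ from each other. By (3), its complement has measure at most $C\beta_kr$. Define

$$s_k=\max\{-1,\ 1-2\,\mathrm{dist}(\cdot,P_k^+)/(ar)\}.$$

This function equals $\pm1$ on $P_k^\pm$. Its gradient vanishes almost everywhere on those sets and is at most $C/r$ elsewhere. Hence $\int_\Omega|\nabla s_k|\le C\beta_k$.

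Along a subsequence, $s_k\to s\in BV(\Omega;\{\pm1\})$ in $L^1$. Applying the displayed statement with arbitrarily small $\eta$, we conclude that

$$|Ds|(\Omega)\le C\beta,\qquad\mathrm{dist}\big(j_k(\theta),\mathcal J^{s(\theta)}\big)\to0\ \text{ in measure}.\tag{9}$$

**Step 4: The limit is isometric and its gradient is BV.** Let $\nu$ be Lebesgue measure plus $|Ds|$, and let $\alpha=n/(n-1)<2$. Take balls $B=B(\theta_0,t)$ and $B^*=B(\theta_0,C_0t)\subset\Omega$. Here $C_0$ is fixed so that a ball of the constant metric $\mathsf g(\theta_0)$ always lies between them.

Let $\mathcal F$ be the fiber of $\mathcal J^\pm$ over $(\theta_0,U(\theta_0))$, where $\pm$ is the more frequent value of $s$ on $B^*$. It has the form $R\,SO(n)\,\mathsf g(\theta_0)^{1/2}$ for a linear isometry $R:\mathbb R^n\to\mathbb R^d$.

The fibers are Lipschitz in their base point, $U$ is Lipschitz, and $|\nabla v_k|^\alpha$ is uniformly integrable. So (9) and (R2) give

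$$\limsup_k\|\mathrm{dist}(\nabla v_k,\mathcal F)\|_{L^\alpha(B^*)}\le Ct\cdot t^{n-1}+C|Ds|(B^*)\le C\nu(B^*).$$

Apply (R1) to $R^\top v_k$ in the variables $\mathsf g(\theta_0)^{1/2}\theta$. The component of $\nabla v_k$ normal to the range of $R$ is bounded by $\mathrm{dist}(\nabla v_k,\mathcal F)$. By Hölder's inequality, $\nabla v_k$ is then within $Ct\,\nu(B^*)+o(1)$ of a constant in $L^1(B)$.

The mean of $\nabla v_k$ on $B$ converges to the mean $F_B$ of $\nabla U$. With weak lower semicontinuity, this gives

$$\|\nabla U-F_B\|_{L^1(B)}\le\limsup_k\|\nabla v_k-F_B\|_{L^1(B)}\le Ct\,\nu(B^*).\tag{10}$$

Cover a compact subset of $\Omega$ by such balls, with the $B^*$ of bounded overlap. Summing (10) and letting $t\to0$ shows that $\nabla v_k\to\nabla U$ in $L^1_{\rm loc}$. Hence $\nabla U^\top\nabla U=\mathsf g$ almost everywhere.

Estimate (10) also gives $|\nabla(\nabla U*\varphi_t)(\theta_0)|\le Ct^{-n}\nu(B^*)$. Integrating against test functions and letting $t\to0$ yields $|D\nabla U|\le C\nu$.

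By (R2), $Y=(U,\nabla U)$ is BV with no Cantor part, and $\mathcal H^{n-1}(J_Y)<\infty$. If $\beta=0$, then $Y$ is Lipschitz.

**Step 5: Identifying the limit.** Let $U_i=\partial_iU$, and let $U_{ij}$ be the density of the absolutely continuous part of $D^2U$. It is symmetric in $i,j$. Differentiate $U_i^\top U_j=\mathsf g_{ij}$ and $U_i^\top\hat A^{-1}U=0$ by the BV chain rule. The first identity determines the tangential part of $U_{ij}$, and the second its normal part:

$$U_{ij}=\sum_l\Gamma_{ij}^l\,U_l-\frac{U_i^\top\hat A^{-1}U_j}{|\hat A^{-1}U|^2}\,\hat A^{-1}U\quad\text{a.e.}$$

Here $\Gamma$ denotes the Christoffel symbols of $\mathsf g$. Thus $\nabla Y=\Phi(\theta,Y)$ almost everywhere, with $\Phi$ real analytic near $\mathcal J$.

Fix a cube $\Omega'\Subset\Omega$. For almost every $\theta\in\Omega'$, solve

$$\dot y(t)=\Phi(\theta+t\xi,y(t))\,\xi,\qquad y(0)=Y(\theta).$$

Let $\Psi_\theta(\xi)$ be the $U$-component of $y(1)$. It is real analytic in $\xi$ on a ball $B_{t_0}$, where $t_0<\mathrm{dist}(\Omega',\partial\Omega)$ does not depend on $\theta$.

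For fixed $\xi$, the points $\theta$ whose segment $[\theta,\theta+\xi]$ meets $J_Y$ have measure at most $|\xi|\,\mathcal H^{n-1}(J_Y)$. For almost every other $\theta$, (R2) and uniqueness for ODEs give

$$U(\theta+\xi)=\Psi_\theta(\xi).\tag{11}$$

Let $E$ be the set of $\theta\in\Omega'$ for which (11) holds only on a null set of $\xi$. Fubini on $E\times B_t$ gives $|E|\le t\,\mathcal H^{n-1}(J_Y)$ for every $t<t_0$. So $E$ is null.

For almost every $\theta$, the two Lipschitz maps in (11) therefore agree on a set of positive measure, and their gradients agree almost everywhere on that set. On it we have

$$\Psi_\theta^\top\hat A^{-1}\Psi_\theta=1,\qquad\nabla\Psi_\theta^\top\nabla\Psi_\theta=\mathsf g(\theta+\cdot).$$

By analyticity, these identities hold throughout $B_{t_0}$.

So $\Psi_\theta$ and $A^{1/2}\tau(\theta+\cdot)$ are isometric immersions of the same metric. The second fundamental form of an ellipsoid has rank $n\ge3$. By (R3), an isometry of $\mathbb R^d$ carries the second immersion to the first.

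This isometry maps an open piece of $X$ into $\hat X$. By analyticity and connectedness it maps $X$ onto $\hat X$. It therefore fixes their common center, and is a matrix $Q\in O(d)$ with $QAQ^\top=\hat A$. Evaluating at $\xi=0$, with $z=\tau(\theta)$, gives

$$h(z):=\hat A^{-1/2}U(\theta)=\hat A^{-1/2}QA^{1/2}z=Qz.$$

If $\beta=0$, then for almost every $\theta$, (11) holds on all of $B_{t_0}$. So $h$ is orthogonal on each of these patches. The matrices of overlapping patches agree, and $Q$ is constant. ∎

## D Proofs of the Main Results

*Proof of Theorem 3.1.* Assumption 1 implies $\Lambda^+\sim_{2K}\lambda$ and $1+\Lambda_{ii}^-\asymp\mu$. The pair $(h_{\{1\}},\Lambda)$ is admissible and has error at least $1/d\ge\delta$. Lemma A.1 gives the upper bound.

Suppose the lower bound fails. Then there is a sequence of problems with $\lambda_k\to\infty$, and admissible pairs with error at least $\delta$ and $\mathcal E_k/\rho_k\to0$. By Lemma B.2, $\int\mathsf D_k\le\beta_kr_k$ with $\beta_k\to0$.

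Replace $r_k$ by $r_k'=\max\{\ell_k,\sqrt{\beta_k}\,r_k\}$. For large $k$ we have $\ell_k\le r_k'\le r_k$, and $r_k'\to0$. The new defect has integral at most $\sqrt{\beta_k}\,r_k'$. Along a subsequence, $A_k$ and $\hat A_k$ have positive definite limits. By Proposition C.1, a further subsequence of $h_k$ converges in $L^2$ to an orthogonal map. This contradicts the error bound. ∎

*Proof of Corollary 3.2.* The first two choices satisfy Assumption 1 with $\mu=1$ and $\mu=\lambda M^{-2/n}$ respectively, so Theorem 3.1 applies. For the third statement, choose $i$ with $1+\Lambda^-_{ii}=\bar\mu$. Lemma A.1 and $\min\{1,t\}\le t^{1/n}$ give $\mathcal E(h_{\{i\}},\Lambda)\le CM^{1/n}\lambda^{-1/2}=C(M/N)^{1/n}$. ∎

*Proof of Theorem 3.3.* The converse statement follows from Lemma A.1 and the invariance of the loss under $(h,\hat\Lambda)\mapsto(Ph,P\hat\Lambda P^\top)$.

If the main statement fails, there are counterexamples with $\mu_k\to\infty$. By Lemma B.2, $\int\mathsf D_k\le CLr_k$. So Proposition C.1 applies along a subsequence, with limits $h,A,\hat A$.

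The entries of $A$ are distinct and $\hat A$ is diagonal. Hence the matrices $Q_z$ are signed permutation matrices with a common underlying permutation. After relabeling the outputs, $\hat A=A$, and the $i$-th coordinate of $h(z)$ has absolute value $|z_i|$.

Away from one point, $h$ is continuous. The hemispheres $\{z_i>0\}$ and $\{z_i<0\}$ remain connected when that point is removed, so the $i$-th coordinate has constant sign on each. It is therefore one of $\pm z_i$ and $\pm|z_i|$.

Thus $h=Ph_I$ and $\hat A=PAP^\top$ for some $P$ and $I$. This contradicts the choice of the sequence. ∎

*Proof of Corollary 3.4.* There are finitely many distinct maps $Ph_I$. For small $\delta$, their closed $L^2$-neighborhoods of radius $\sqrt\delta$ are disjoint. By Theorem 3.3, the path lies in the union of these neighborhoods. Being connected, it lies in one of them. ∎
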